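# A Short Regret Analysis of Thompson Sampling Under Reward Poisoning Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Wang and Singh (2024) showed that Gaussian Thompson sampling withstands reward poisoning when its posterior means are shifted upward. With $N$ arms, horizon $T$ and attack budget at most $\overline C$, the expected regret is $O(\sqrt{NT\ln N}+N\overline C+N)$. Their proof goes through the gap-dependent analysis of Agrawal and Goyal and imports its hardest estimate. We give a short, direct proof of the bound $33\sqrt{NT\ln N}+4N\overline C$, using one Gaussian integral, Hoeffding's lemma and Hölder's inequality. The same integral also proves their companion theorem for linear contextual bandits, with one additional term. An example shows that this term is necessary.

## 1 Introduction

Thompson sampling solves a multi-armed bandit (MAB) problem by drawing a plausible value for each arm and playing the arm with the largest draw. An attacker who alters rewards can steer these draws. Xu, Wang and Singh (2024) proposed robust variants for stochastic and linear contextual bandits. Our main subject is their guarantee for the stochastic setting, Theorem 4.1 of their paper.

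With no attacker, that theorem is the $O(\sqrt{NT\ln N})$ bound of Agrawal and Goyal (2017), and this special case holds most of the difficulty. The proofs of it that we know have three stages:

- **Thresholds for each arm:** The pulls of each suboptimal arm are split into cases, using thresholds that depend on its gap.
- **Inverse probabilities:** One bounds $\mathbb E[1/p-1]$, where $p$ is the conditional probability that the optimal arm's sample clears a threshold. This needs Gaussian anti-concentration as well as concentration. It is the source of the constant $e^{64}$ in Xu et al.
- **Conversion:** The gap-dependent bounds are turned into a worst-case bound by separating small gaps from large ones.

**This work.** We remove all three stages. The regret of a round is the amount by which the winning sample falls short of the best mean, plus the amount by which it exceeds its own arm's mean. One integration bounds the first part in terms of

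$$
\psi(z)=\frac{\Phi(z)}{\phi(z)}=\int_0^\infty e^{\lambda z-\lambda^2/2}\,d\lambda, \tag{1}
$$

where $\phi$ and $\Phi$ are the standard normal density and distribution function. Because $\psi$ is a mixture of exponentials, Hoeffding's lemma bounds its expectation in one line. Hölder's inequality handles the second part. The complete proof is Appendix A. It uses no good events, no tail bounds and no result from the bandit literature.

We also apply the method to the linear contextual theorem of Xu et al. As printed, that theorem is too strong by a factor $\sqrt{\ln T}$ in one regime. We prove a corrected bound and give a counterexample to the printed one.

## 2 Related Work

**Thompson Sampling for Stochastic Bandits:** The analysis of Agrawal and Goyal (2017) was streamlined by Kveton et al. (2019) and by Lattimore and Szepesvári (2020, Chapter 36), and Hu et al. (2024) reduced its constants. These versions keep the thresholds and the inverse probabilities. Recent work such as Wang (2026) also reaches worst-case bounds through gap-dependent ones. We retain one idea of Agrawal and Goyal: the cost of underestimating the optimal arm should be charged to the pulls of that arm.

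**Analyses Without Gaps:** Our two-part split of the regret comes from Abeille and Lazaric (2017). So does the observation that the derivative of the largest sampled value identifies the arm played. Russo (2019) and Huang, Hu and Pan (2026) bound the shortfall using an independent copy of the sample. The closest precedent for our Lemma A.1 is Perneczky, Abeille and Janz (2026), who combine the Gaussian Poincaré inequality with Cantelli's inequality. These arguments inflate the sampling variance so that the probability of optimism is bounded below on a confidence event. Algorithm 1 has no such inflation, and Theorem 4.1 allows no factor $\ln T$. Analytically, Lemma A.1 is the elementary $L^1$ case of the weighted Hardy inequality (Muckenhoupt, 1972). Formula (1) is the classical representation of the Mills ratio, familiar from the method of mixtures (Robbins and Siegmund, 1970).

**Robust Bandit Algorithms:** Stochastic bandits with a corruption budget were introduced by Lykouris, Mirrokni and Paes Leme (2018). Both algorithms below are due to Xu et al. (2024), as is the observation that the bonus in Algorithm 1 cancels any downward corruption. The weighted estimator in Algorithm 2, its confidence bound and its potential argument are due to He et al. (2022).

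## 3 Preliminaries

### 3.1 Stochastic Bandit Setting

Arm $i\in[N]$ yields independent rewards from a fixed distribution on $[0,1]$ with mean $\mu_i$. Arm 1 is optimal, and $\Delta_i=\mu_1-\mu_i$. If $i(t)$ is the arm played in round $t$, the regret is $\mathcal R(T)=\sum_{t\le T}\Delta_{i(t)}$.

Let $k_i(t)$ count the pulls of arm $i$ before round $t$, and put $n_t=k_{i(t)}(t)+1$. Round $t$ is then the $n_t$-th pull of arm $i(t)$, so **the pairs $(i(t),n_t)$ are distinct**. We write $y_+=\max\{y,0\}$.

### 3.2 Linear Contextual Bandit Setting

Round $t$ begins with contexts $x_1(t),\dots,x_N(t)\in\mathbb R^d$, which may depend on the past. The contexts and the unknown parameter $\mu$ have norm at most 1. With $x_t=x_{i(t)}(t)$, the clean reward is $x_t^\top\mu+\epsilon_t$. The noise $\epsilon_t$ is $\sigma$-sub-Gaussian given everything up to and including the choice of arm, where $\sigma>0$ is a fixed constant. The regret is $\mathcal R(T)=\sum_{t\le T}\Delta(t)$, where $\Delta(t)=\max_i x_i(t)^\top\mu-x_t^\top\mu\in[0,2]$.

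### 3.3 Strong Reward Poisoning Attacks

After seeing the arm and its clean reward, the attacker adds a number $c(t)$. The learner sees only the sum $r(t)$. The attacker knows the environment, the algorithm and the past, and must satisfy $\sum_t|c(t)|\le C$. The learner's Gaussian draws in each round are independent of everything that precedes them.

## 4 Regret Analysis for Stochastic Multi-armed Bandits

> **Algorithm 1** (Xu et al., 2024), with parameter $\overline C$. In round $t$, draw independent standard normal variables $Z_{1,t},\dots,Z_{N,t}$ and play an arm maximizing
> $$\theta_i(t)=\frac{\overline C+\sum_{s<t:\,i(s)=i}r(s)}{k_i(t)+1}+\frac{Z_{i,t}}{\sqrt{k_i(t)+1}}.$$

The denominator $k_i(t)+1$ follows the definition in their text and proofs. The running average in their pseudocode divides by $k_i(t)$, which we read as a misprint.

**Theorem 4.1.** *For all $N,T\ge1$ and every attack with budget $C\le\overline C$, Algorithm 1 satisfies*

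$$
\mathbb E[\mathcal R(T)]\le 33\sqrt{NT\ln N}+4N\overline C .
$$

**Proof Sketch:** View the largest sample as a function of $Z_{1,t}$ alone. Its slope is $1/\sqrt{k_1(t)+1}$ when arm 1 wins, and zero otherwise. Integrating the slope charges the shortfall below $\mu_1$ to the pulls of arm 1, at an expected price of at most $6/\sqrt n$ for the $n$-th pull. The excess of the winning sample consists of noise and bonus. The noise terms are $T$ entries selected from arrays of $NT$ sub-Gaussian variables, and the selection costs a factor $\sqrt{\ln N}$. The bonus matters only during the first $4\overline C/\Delta_i$ pulls of arm $i$. Appendix A gives the full proof.

**Known corruption level:** The choice $\overline C=C$ gives expected regret at most $33\sqrt{NT\ln N}+4NC$.

**Unknown corruption level:** The choice $\overline C=\sqrt{T\ln N/N}$ gives expected regret at most $37\sqrt{NT\ln N}$ whenever $C\le\overline C$.

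## 5 Regret Analysis for Contextual Linear Bandits

> **Algorithm 2** (Xu et al., 2024), with parameters $\gamma>0$ and $\delta\in(0,1)$. In round $t$, let
> $$B_t=I_d+\sum_{\tau<t}w_\tau x_\tau x_\tau^\top,\qquad \hat\mu_t=B_t^{-1}\sum_{\tau<t}w_\tau x_\tau r(\tau),\qquad v_t=3\sigma\sqrt{d\ln\tfrac{t+1}{\delta}} .$$
> Draw $\eta_t\sim\mathcal N(0,I_d)$ and play an arm maximizing $\theta_i(t)=x_i(t)^\top(\hat\mu_t+v_tB_t^{-1/2}\eta_t)$. Set $s_t=\|x_t\|_{B_t^{-1}}$ and $w_t=\min\{1,\gamma/s_t\}$.

Define

$$
\kappa=e^{(1+C\gamma/\sqrt d)^2},\qquad L=\ln\frac T\delta,\qquad W=\sqrt{dT\ln T}+\frac{d\ln T}{\gamma}.
$$

In this notation, the four terms in Theorem 5.1 of Xu et al. add up to

$$
O\big(\kappa\,(d\sqrt L+C\gamma)\,W\big). \tag{2}
$$

**Theorem 5.1.** *For $T\ge2$ and every attack with budget $C$, with probability at least $1-\delta$, Algorithm 2 satisfies*

$$
\mathcal R(T)=O\Big((\kappa+\sqrt d)\sqrt{dL}\;W+\frac{(d\ln T)^{3/2}\sqrt L}{\gamma}\Big).
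$$

*The implied constant depends only on $\sigma$.*

**Proof Sketch:** Vary $\eta_t$ only in the direction that determines the optimal arm's sample. The slope of the largest sample is then at most $v_ts_t$ in absolute value. The integration from Section 4 therefore charges the shortfall to the arm actually played, and a determinant potential sums these charges. Appendix B gives the full proof.

The first term of Theorem 5.1 is always within (2). The second is also within (2) if $\gamma\ge\ln T/\sqrt T$ or $d\ge\ln T$. In general it cannot be dropped.

**Proposition 5.2.** *Let $d=N=2$, $\sigma=1$, $C=0$, $\delta=1/T$ and $\gamma=\sqrt{d/T}$. Along a sequence $T\to\infty$, there are instances on which Algorithm 2 has regret $\Omega(\sqrt T\ln^2T)$ with probability tending to one.*

For these parameters, (2) is $O(\sqrt T\ln^{3/2}T)$, while Theorem 5.1 is tight. The discrepancy arises in the last step of the original proof, where a quantity $g_T\ge\sqrt{4d\ln T}\,v_T$ is estimated without its factor $\sqrt{\ln T}$. The two $\widetilde O$ consequences drawn by Xu et al. are unaffected.

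**Known corruption level:** The choice $\gamma=\sqrt d/C$ gives regret $\widetilde O(d^{3/2}(\sqrt T+C))$.

**Unknown corruption level:** The choice $\gamma=\sqrt{d/T}$ gives regret $\widetilde O(d^{3/2}\sqrt T)$ whenever $C\le\sqrt T$.

## 6 Conclusion and Limitation

The stochastic guarantee for robust Thompson sampling follows from two elementary lemmas, with small explicit constants. Taking $\overline C=0$ gives an equally short proof of the Agrawal–Goyal bound. In the linear setting we avoid saturated arms, but the gain over the approach of Abeille and Lazaric is smaller. Our argument relies on Gaussian sampling through (1), and we do not address gap-dependent bounds.

## A Proofs for Section 4

### A.1 Proof of Theorem 4.1

A single arm gives zero regret, so assume $N\ge2$. We use two lemmas, proved in Sections A.2 and A.3.

**Lemma A.1 (Shortfall).** *Let $\theta_i=a_i+b_iZ$ for $i\in[N]$, where $a_i,b_i$ are constants and $Z\sim\mathcal N(0,1)$. Let $I$ maximize $\theta_i$. Suppose that $m,z\in\mathbb R$ and some index $j$ satisfy $b_j\ge0$ and $a_j+b_jz\ge m$. Then*

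$$
\mathbb E(m-\theta_I)_+\le\psi(z)\,\mathbb E|b_I| .
$$

**Lemma A.2 (Selection).** *Consider an array of $NT$ random variables, each satisfying $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2/2}$ for all $\lambda$. Let $\xi_1,\dots,\xi_T$ be its entries at $T$ distinct random positions. With no independence assumptions,*

$$
\mathbb E\sum_{t=1}^T\frac{(\xi_t)_+}{\sqrt{n_t}}\le4\sqrt{NT\ln N}.
$$

*Proof of Theorem 4.1.* Draw the clean rewards of every arm in advance. For $n\in[T]$, let $X_{i,n}$ be the sum of the first $n-1$ centered clean rewards of arm $i$, divided by $\sqrt n$. Hoeffding's lemma gives

$$
\mathbb Ee^{\lambda X_{i,n}}\le e^{\lambda^2/8}\qquad(\lambda\in\mathbb R). \tag{3}
$$

With $n=k_i(t)+1$, the sample of arm $i$ is

$$
\theta_i(t)=\mu_i+\frac{X_{i,n}+Z_{i,t}}{\sqrt n}+\frac{\beta_i(t)}{n},\qquad -1\le\beta_i(t)\le2\overline C, \tag{4}
$$

where $\beta_i(t)=\overline C-\mu_i+\sum_{s<t:\,i(s)=i}c(s)$ is determined before round $t$. Consequently

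$$
\Delta_{i(t)}\le U_t+V_t+\frac{2\overline C}{n_t},\qquad\text{where}\quad U_t=\big(\mu_1-\theta_{i(t)}(t)\big)_+,\quad V_t=\frac{(X_{i(t),n_t})_++(Z_{i(t),t})_+}{\sqrt{n_t}} .
$$

The rounds with $n_t\Delta_{i(t)}\le4\overline C$ cost at most $4\overline C$ in total for each arm. In every other round, $2\overline C/n_t<\Delta_{i(t)}/2$. Hence

$$
\mathcal R(T)\le4N\overline C+2\sum_tU_t+2\sum_tV_t. \tag{5}
$$

To bound $U_t$, condition on the past and on $Z_{i,t}$ for $i\ne1$, and let $n=k_1(t)+1$. By (4), Lemma A.1 applies with $Z=Z_{1,t}$, $j=1$, $m=\mu_1$ and $z=1-X_{1,n}$. The slopes are $b_1=1/\sqrt n$ and $b_i=0$ for $i\ne1$. Arm 1 has at most one $n$-th pull, so

$$
\mathbb E\sum_tU_t\le\mathbb E\sum_t\mathbf 1\{i(t)=1\}\frac{\psi(1-X_{1,n_t})}{\sqrt{n_t}}\le\sum_{n=1}^T\frac{\mathbb E\,\psi(1-X_{1,n})}{\sqrt n}\le12\sqrt T .
$$

The last step uses (1) and (3):

$$
\mathbb E\,\psi(1-X_{1,n})\le\int_0^\infty e^{\lambda-3\lambda^2/8}\,d\lambda\le e^{2/3}\sqrt{8\pi/3}<6 .
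$$

To bound $V_t$, apply Lemma A.2 to the array $(2X_{i,n})$ at the positions $(i(t),n_t)$, and to the array $(Z_{i,t})$ at the positions $(i(t),t)$. This gives $\mathbb E\sum_tV_t\le6\sqrt{NT\ln N}$.

Substituting into (5),

$$
\mathbb E[\mathcal R(T)]\le4N\overline C+24\sqrt T+12\sqrt{NT\ln N}.
$$

The theorem follows because $24\le21\sqrt{N\ln N}$ for $N\ge2$. ∎

### A.2 Proof of Lemma A.1

Formula (1) follows from $\Phi(z)=\int_0^\infty\phi(z-\lambda)\,d\lambda$, and it shows that $\psi$ is increasing. The function $F(y)=\max_i(a_i+b_iy)$ is continuous and piecewise linear, with $F(Z)=\theta_I$ and $F'(Z)=b_I$ almost surely. Since $F\ge m$ on $[z,\infty)$,

$$
(m-F(Z))_+\le\int_{-\infty}^z\mathbf 1\{Z\le y\}\,|F'(y)|\,dy .
$$

The expectation of the right side is

$$
\int_{-\infty}^z\Phi(y)\,|F'(y)|\,dy\le\psi(z)\int_{-\infty}^{\infty}\phi(y)\,|F'(y)|\,dy=\psi(z)\,\mathbb E|b_I| .\qquad∎
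$$

### A.3 Proof of Lemma A.2

We use the standard moment method for maxima. Let $q=4\log_2N\ge4$. Hölder's inequality for the uniform measure on $[T]$ gives

$$
\frac1T\sum_t\frac{(\xi_t)_+}{\sqrt{n_t}}\le\Big(\frac1T\sum_t(\xi_t)_+^q\Big)^{1/q}\Big(\frac1T\sum_tn_t^{-2/3}\Big)^{3/4}.
$$

Summing arm by arm and using concavity, $\sum_tn_t^{-2/3}\le3\sum_ik_i(T+1)^{1/3}\le3N^{2/3}T^{1/3}$. So the second factor is always at most $3^{3/4}\sqrt{N/T}$.

The inequality $y_+\le e^{y-1}$ at $y=\xi/\sqrt q$ shows that each fixed entry of the array satisfies $\mathbb E\xi_+^q\le q^{q/2}\,\mathbb Ee^{\sqrt q\,\xi-q}\le(q/e)^{q/2}$. Enlarge the sum in the first factor to all $NT$ entries. By Jensen's inequality, that factor has expectation at most $N^{1/q}\sqrt{q/e}=2^{1/4}\sqrt{q/e}$.

Finally, $3^{3/4}\,2^{1/4}\sqrt{4/(e\ln2)}<4$. ∎

## B Proofs for Section 5

### B.1 Proof of Theorem 5.1

For a high-probability bound we use a truncated form of Lemma A.1.

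**Lemma B.1.** *Under the hypotheses of Lemma A.1,*

$$
\mathbb E\min\{2,(m-\theta_I)_+\}\le\psi(z+2)\,\mathbb E\min\{1,|b_I|\}.
$$

*Proof of Theorem 5.1.* We may assume $L\le T$, since otherwise $\mathcal R(T)\le2T$ suffices. The rounds before $t_0=e^{1/(9\sigma^2)}$ cost at most $2t_0$, and $v_t\ge\sqrt d$ for $t\ge t_0$. Put

$$
z=2+C\gamma/\sqrt d,\qquad K=z+\psi(z+2),\qquad h=\sqrt{2d+4\ln T}.
$$

Since $\psi(y)\le\sqrt{2\pi}\,e^{y^2/2}$ and $(z+2)^2/2\le9+(z-1)^2$, we have $K=O(\kappa)$. Since $\mathbb Ee^{\|\eta_t\|^2/4}=2^{d/2}$, Markov's inequality gives $\Pr(\|\eta_t\|>h)\le1/T$. It also gives, with probability at least $1-\delta/3$,

$$
\sum_t\|\eta_t\|^2\le2dT+4\ln(3/\delta)=O(dT). \tag{6}
$$

**Estimation error.** We have

$$
B_t(\hat\mu_t-\mu)=\sum_{\tau<t}w_\tau x_\tau\epsilon_\tau-\mu+\sum_{\tau<t}w_\tau x_\tau c(\tau).
$$

Measure the three terms in the norm $\|\cdot\|_{B_t^{-1}}$. For the first, apply Lemma C.3 to the vectors $\sqrt{w_\tau}x_\tau$ and the noise $\sqrt{w_\tau}\epsilon_\tau$. As $\det B_t\le t^d$, this term is at most $v_t$ for all $t$, with probability at least $1-\delta/3$. The second is at most 1. The third is at most $C\gamma$, because $w_\tau\|x_\tau\|_{B_t^{-1}}\le w_\tau s_\tau\le\gamma$. Thus, with probability at least $1-\delta/3$, the events

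$$
G_t=\{\|\hat\mu_t-\mu\|_{B_t}\le zv_t\}
$$

hold for all $t\ge t_0$.

**One round.** Let $\mathbb E_t$ condition on the past and the current contexts, which determine $G_t$. Suppose that $G_t$ holds. Let $j$ be an optimal arm and $m=x_j(t)^\top\mu$. By Cauchy–Schwarz and $\Delta(t)\le2$,

$$
\Delta(t)\le\min\{2,(m-\theta_{i(t)}(t))_+\}+\min\{2,(z+\|\eta_t\|)v_ts_t\}. \tag{7}
$$

Choose a unit vector $g$ with $B_t^{-1/2}x_j(t)=\|x_j(t)\|_{B_t^{-1}}\,g$. Set $Z=g^\top\eta_t$ and condition also on $\eta_t-Zg$, which is independent of $Z$. Then $\theta_i(t)=a_i+b_iZ$, where

$$
|b_i|\le v_t\|x_i(t)\|_{B_t^{-1}},\qquad a_j=x_j(t)^\top\hat\mu_t,\qquad b_j=v_t\|x_j(t)\|_{B_t^{-1}} .
$$

On $G_t$ we have $a_j+b_jz\ge m$. By Lemma B.1, the first term of (7) has $\mathbb E_t$-expectation at most $\psi(z+2)\,\mathbb E_t\min\{1,v_ts_t\}$. Since $z\ge2$, the second term is at most $(z+\|\eta_t\|)\min\{1,v_ts_t\}$. When $\|\eta_t\|>h$, we bound it by 2 instead. Therefore, on $G_t$,

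$$
\mathbb E_t\Delta(t)\le\mathbb E_tY_t+\frac2T,\qquad\text{where}\quad Y_t=\big(K+\min\{\|\eta_t\|,h\}\big)\min\{1,v_ts_t\}.
$$

**Summation.** The variables $\mathbf 1_{G_t}(\Delta(t)-Y_t-2/T)$ are supermartingale differences bounded in absolute value by $K+h+1$. By Lemma C.2 and a union bound, with probability at least $1-\delta$ we have both (6) and

$$
\mathcal R(T)\le2t_0+2+(K+h+1)\sqrt{2T\ln(3/\delta)}+\sum_tY_t. \tag{8}
$$

Let $u_t=w_ts_t^2=\min\{s_t^2,\gamma s_t\}\le1$. Since $\det B_{t+1}=(1+u_t)\det B_t$ and $u_t\le2\ln(1+u_t)$,

$$
\sum_tu_t\le D:=2d\ln(T+1).
$$

Also $s_t\le\sqrt{u_t}+u_t/\gamma$. Cauchy–Schwarz and (6) now give

$$
\sum_tY_t\le v_T\sum_t\Big((K+\|\eta_t\|)\sqrt{u_t}+(K+h)\frac{u_t}{\gamma}\Big)=O\Big(v_T(K+\sqrt d)\sqrt{TD}+v_T(K+h)\frac D\gamma\Big).
$$

Substituting $v_T=O(\sqrt{dL})$, $K=O(\kappa)$ and $h=O(\sqrt d+\sqrt{\ln T})$ yields the stated bound, which also dominates the other terms of (8). ∎

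### B.2 Proof of Lemma B.1

Let $F$ be as in Section A.2, and let $f=\min\{1,|F'|\}$. We claim that

$$
\min\{2,(m-F(Z))_+\}\le\int_{-\infty}^{z+2}\mathbf 1\{Z\le y\}f(y)\,dy .
$$

The left side vanishes if $Z\ge z$, so let $Z<z$. If $F'\le1$ almost everywhere on $(Z,z)$, then $m-F(Z)\le\int_Z^zF'\le\int_Z^zf$. Otherwise, convexity of $F$ forces $f=1$ almost everywhere on $(z,z+2)$, and the right side is at least 2. This proves the claim. Now take expectations as in Section A.2. ∎

### B.3 Proof of Proposition 5.2

Let $T=2^{8\ell}$ with $\ell$ large. Take $\mu=(1,0)$ and noiseless rewards. Divide the rounds into consecutive phases $j=\ell+1,\dots,2\ell$, each of length at least $\lfloor T/\ell\rfloor$. In phase $j$, arm 1 has context $(\varepsilon_j,0)$ and arm 2 has context $(0,1)$, where $\varepsilon_j=2^{-j}\ln T\le1$. A pull of arm 2 costs $\varepsilon_j$.

The matrix $B_t$ stays diagonal, so the two coordinates of the sampled parameter are conditionally independent. The first has mean at most 1. The second has mean 0 and standard deviation $v_t/b$, where $b^2=(B_t)_{22}$ and $v_t\ge\sqrt{18\ln T}$. A pull of arm 2 increases $b^2$ by at most $\gamma b$, and hence increases $b$ by at most $\gamma$.

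Consider a round of phase $j$ before which arm 2 has been pulled at most $2^j/\gamma$ times. Then $b\le2^{j+1}$. Arm 2 wins if the first coordinate is at most 1 and the second exceeds $\varepsilon_j$. This has conditional probability at least

$$
p=\tfrac12\,\Phi\Big(-\sqrt{\tfrac29\ln T}\Big)=T^{-1/9-o(1)}.
$$

Let $P_j$ count the pulls of arm 2 up to the end of phase $j$, with $P_\ell=0$. By coupling,

$$
\Pr(P_j\le2^j/\gamma)\le\Pr\big(\mathrm{Bin}(\lfloor T/\ell\rfloor,p)\le2^j/\gamma\big).
$$

This binomial has mean $T^{8/9-o(1)}$, whereas $2^j/\gamma\le T^{3/4}$. By Chebyshev's inequality, the right side is at most $T^{-8/9+o(1)}$. So with probability tending to one, $P_j>2^j/\gamma$ in all $\ell$ phases. On that event, summation by parts gives

$$
\mathcal R(T)=\sum_j\varepsilon_j(P_j-P_{j-1})\ge\frac12\sum_j\varepsilon_jP_j\ge\frac{\ell\ln T}{2\gamma}=\Omega(\sqrt T\ln^2T).\qquad∎
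$$

## C Inequalities

Of the three standard results below, Theorem 4.1 uses only the first.

**Lemma C.1 (Hoeffding's lemma).** *If $Y\in[0,1]$, then $\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2/8}$ for all real $\lambda$.*

**Lemma C.2 (Azuma–Hoeffding).** *If $D_1,\dots,D_T$ are supermartingale differences with $|D_t|\le c$, then $\sum_tD_t\le c\sqrt{2T\ln(1/\delta')}$ with probability at least $1-\delta'$.*

**Lemma C.3 (Abbasi-Yadkori, Pál and Szepesvári, 2011, Theorem 1).** *Let $(\mathcal F_t)$ be a filtration. Let $y_t\in\mathbb R^d$ be $\mathcal F_{t-1}$-measurable, and let $\zeta_t$ be $\mathcal F_t$-measurable and $\sigma$-sub-Gaussian given $\mathcal F_{t-1}$. Put $M_t=I_d+\sum_{\tau<t}y_\tau y_\tau^\top$. With probability at least $1-\delta'$, for all $t$,*

$$
\Big\|\sum_{\tau<t}y_\tau\zeta_\tau\Big\|_{M_t^{-1}}^2\le\sigma^2\Big(\ln\det M_t+2\ln\frac1{\delta'}\Big).
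$$
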